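# THE WORST-CASE ORDER OF THE SECANT/FINITE DIFFERENCE ALGORITHM FOR FULL, SPARSE AND BAND SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secant/finite difference algorithm keeps an old column of its Jacobian approximation whenever the corresponding component of the step is zero. The known estimate of its $r$-order assumes a bound on how long a column is kept. This paper removes that assumption and shows how the worst-case order depends on sparsity. We assume full steps, exact arithmetic, a Lipschitz continuous Jacobian, and convergence to a root at which the Jacobian is nonsingular. For full systems in $n$ unknowns, the worst-case $r$-order is exactly the positive root of $t^{n+1}=t^n+1$. Over all patterns with at most $p$ column groups, where $p\ge3$ is fixed, it is $1+n^{-1/2+o(1)}$. For the band pattern of half-bandwidth $w$, where $1\le w\le\sqrt n$, it is $1+\Theta(1/(w\log n))$.

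**Key words.** band matrix, finite difference, nonlinear system of equations, order of convergence, secant method, sparsity

**AMS(MOS) subject classification.** 65H10

## 1. Introduction

We are concerned with a system of $n$ equations in $n$ unknowns,

$$F(x)=0,$$

where $F=(f_1,\dots,f_n)^T$ has a Lipschitz continuous Jacobian on an open convex set. The Jacobian vanishes outside a known set $M$ of positions, called the pattern. Entries inside $M$ may also be zero. The iterations of interest have the form

$$B_ks^k=-F(x^k),\qquad x^{k+1}=x^k+s^k,\tag{1.1}$$

where $B_k$ has pattern $M$.

Curtis, Powell, and Reid [3] observed that columns which share no row of $M$ can be differenced together. A partition of the columns into $p$ such groups is called consistent. Coleman and Moré [2] showed that finding one is a graph coloring problem.

Li [5] took the differences along a path from the new iterate back to the old one. The resulting secant/finite difference (SFD) algorithm needs $p$ new function values per iteration instead of $p+1$. Its difference increment for column $j$ is the $j$th component of the last step. If that component is zero, the old column is kept, and we say that it is *frozen*.

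Let $\tau_m$ be the positive root of $t^{m+1}=t^m+1$. Then $\tau_1\approx1.618$ and $\tau_m-1\sim(\ln m)/m$. Li proved that the SFD algorithm is locally $q$-superlinearly convergent, and that its $r$-order is at least $\tau_{m+1}$ if no component is zero in more than $m$ consecutive steps [5, Thms. 4.1, 4.2]. This hypothesis concerns the whole sequence of iterates, and it already fails when the system contains a boundary condition $x_1=a$. We ask how slow the algorithm can be when nothing is assumed about frozen columns, and whether sparsity makes a difference.

**Definition 1.1.** A *run* is a well-defined sequence generated by the SFD algorithm, with full steps and in exact arithmetic, that converges to a root $x^*$ at which $F'(x^*)$ is nonsingular. Its $r$-order (see [8, § 9.2]) is
$$\liminf_{k\to\infty}\big|\ln\|x^k-x^*\|\big|^{1/k},$$
and is infinite if the run reaches $x^*$.

**Definition 1.2.** The *worst-case order* $R(M)$ is the infimum of the $r$-orders of all runs for all maps with pattern $M$ and Lipschitz continuous Jacobian.

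For instance, let $M$ be tridiagonal with $n=7$. We shall construct a run whose steps are nonzero exactly on the sets
$$\{1,3,5,7\},\qquad\{1,2,3,5,6,7\},\qquad\{1,2,3,4,5,6,7\}$$
in rotation. Its $r$-order is $4^{1/3}\approx1.587$, which is below the secant order.

In this paper we prove three results.

(a) Every run has $r$-order at least $\tau_n$, and $R(M)=\tau_n$ for the full pattern.

(b) If there is a consistent partition into $p$ groups, then $\log_2R(M)\ge1/(\sqrt{2pn}+2)$. For fixed $p\ge3$, some patterns attain this bound up to a factor $O(\log n)$.

(c) If $M=\{(i,j):|i-j|\le w\}$, $w\ge1$ and $n\ge\max\{w^2,16\}$, then
$$\frac1{10\,w\log_2n}\le\log_2R(M)\le\frac{96}{w\log_2n}.\tag{1.2}$$

Thus the worst-case order tends to one even for tridiagonal systems, but only logarithmically. The reason that sparsity helps is as follows. A long sequence of poor steps requires the frozen variables to carry errors of many different orders of magnitude. The error, however, lies close to a subspace determined by the columns that have just been released. In a band system this forces the number of columns involved to grow exponentially with the length of the sequence.

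The number $\tau_n$ is known as an order bound for Wolfe's sequential secant method [11] under a general position hypothesis [8, § 11.3]. Bounds of the same type hold for the methods of Polak [9] and Li [6], which renew columns in a prescribed rotation. The SFD algorithm has no such schedule. Our bounds are closer in kind to Gay's theorem [4] that Broyden's method converges $2n$-step quadratically. For a recent worst-case order result on another secant method, see Liu, Li, and Wen [7]. We know of no earlier order bound for the SFD algorithm that is free of Li's hypothesis.

Section 2 states the algorithm and two lemmas. The order bounds are proved in § 3 for general patterns and in § 4 for band systems. The slow runs are constructed in § 5.

Throughout, $\|\cdot\|$ is the maximum norm, $e_j$ is the $j$th unit vector, and $|M|$ is the number of elements of $M$. A maximum over the empty set is zero. For nonnegative sequences, $a_k\gg b_k$ means that $a_k>0$ for large $k$ and $b_k/a_k\to0$. Constants in estimates along a run may depend on $F$ and on the run, but not on $k$.

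## 2. Frozen columns and their properties

**Algorithm 2.1** (Li [5]). Let $c_1,\dots,c_p$ be a consistent partition. Let $x^{-1}$ and $x^0$ differ in every component, and put $s^{-1}=x^0-x^{-1}$. For $k\ge0$:

1. Put $z^0=x^k$. For $r=1,\dots,p$, obtain $z^r$ from $z^{r-1}$ by replacing the components in $c_r$ by those of $x^{k-1}$.
2. For $(i,j)\in M$ with $j\in c_r$, put
$$b^k_{ij}=\begin{cases}\big(f_i(z^{r-1})-f_i(z^r)\big)/s_j^{k-1},& s_j^{k-1}\ne0,\\ b_{ij}^{k-1},& s_j^{k-1}=0.\end{cases}$$
3. Compute $x^{k+1}$ from (1.1) with $B_k=[b^k_{ij}]$.

We say that $j$ *moves* at step $k$ if $s_j^k\ne0$. Let
$$\lambda(j,k)=\max\{l<k:s_j^l\ne0\},\qquad \lambda(k)=\min\{\lambda(j,k):s_j^k\ne0\}.$$

In §§ 2–4 we fix a run. We may assume that $x^*=0$ and that the run never reaches $x^*$. We write $A=F'(0)$ and $\varepsilon_k=\|x^k\|$.

**Lemma 2.2.** *We have $\lambda(k)\to\infty$ and $\varepsilon_k\gg\varepsilon_{k+1}$. There is a constant $C$ such that, for all $i$ and all large $k$,*
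$$|(Ax^{k+1})_i|\le C\Big(\varepsilon_k^2+\sum_{j:(i,j)\in M}\varepsilon_{\lambda(j,k)}\,|s_j^k|\Big).\tag{2.1}$$

*Proof.* For fixed $j$ and $l$, there is at most one $k$ with $s^k_j\ne0$ and $\lambda(j,k)=l$. Hence $\lambda(k)\to\infty$.

Let $l=\lambda(j,k)$. Since the partition is consistent, $B_ke_j=B_{l+1}e_j$ is the mean of $F'(\cdot)e_j$ over a segment in the box spanned by $x^l$ and $x^{l+1}$. Therefore
$$\|(A-B_k)e_j\|=O(\varepsilon_l+\varepsilon_{l+1}).$$
From (1.1) and $F(x^k)=Ax^k+O(\varepsilon_k^2)$ we get
$$Ax^{k+1}=(A-B_k)s^k+O(\varepsilon_k^2).$$
These two relations give $\varepsilon_{k+1}=o(\varepsilon_k+\varepsilon_{k+1})$, so $\varepsilon_k\gg\varepsilon_{k+1}$. They then give (2.1), because $A-B_k$ has pattern $M$. ∎

The second lemma is a form of the familiar fact that quantities of different orders of magnitude are linearly independent.

**Lemma 2.3.** *Let $V$ be a subspace of a finite-dimensional space $X$, and let $\nu_1,\dots,\nu_d$ be seminorms on $X$. If some sequence $v^k\in X$ satisfies*
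$$\nu_1(v^k)\gg\dots\gg\nu_d(v^k)\gg\operatorname{dist}(v^k,V),$$
*then $\dim V\ge d$.*

*Proof.* Each $\nu_r$ is a norm on the quotient of $X$ by its kernel. Hence it is within constant factors of $\max|\phi|$, where $\phi$ ranges over finitely many linear functionals. Along a subsequence we may therefore replace $\nu_r$ by a single $|\phi_r|$.

If $\dim V<d$, some nontrivial combination $\sum a_r\phi_r$ vanishes on $V$. Its value at $v^k$ is then $O(\operatorname{dist}(v^k,V))$. This is impossible, since the first term with $a_r\neq0$ dominates both the later terms and the distance. ∎

## 3. The order for a general pattern

**Theorem 3.1.** *Every run has $r$-order at least $\tau_n$.*

*Proof.* By Lemma 2.2, $\varepsilon_{k+1}\le C_1\varepsilon_k\varepsilon_{\lambda(k)}$ for some $C_1$ and all large $k$. Put $u_k=-\ln(C_1\varepsilon_k)$, and choose $k_0$ so that
$$u_k\ge1,\qquad u_{k+1}-u_k\ge u_{\lambda(k)}\ge1\qquad(k\ge k_0).$$
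Let $j(k)$ be a component that moves at step $k$ and has $\lambda(j(k),k)=\lambda(k)$.

Fix $K>k_0$ and an index $j$. Let $k_1<\dots<k_r$ be the steps $k\in[k_0,K)$ with $j(k)=j$. For $i>1$, the component $j$ moves at step $k_{i-1}$, so $\lambda(k_i)\ge k_{i-1}$ and $u_{k_i+1}-u_{k_i}\ge u_{k_{i-1}}$. By telescoping,
$$\prod_{i=1}^r\frac{u_{k_i+1}-u_{k_i}}{u_{k_i}}\ge\frac1{u_K},$$
which also holds if $r=0$. Multiplying over $j$, we obtain
$$\prod_{k=k_0}^{K-1}\Big(\frac{u_{k+1}}{u_k}-1\Big)\ge u_K^{-n}.$$

Let $\rho_K=(u_K/u_{k_0})^{1/(K-k_0)}$. Since $\ln(e^y-1)$ is concave for $y>0$, the last product is at most $(\rho_K-1)^{K-k_0}$. Hence
$$\rho_K^n(\rho_K-1)\ge u_{k_0}^{-n/(K-k_0)}.$$
The right side tends to one, so $\liminf u_K^{1/K}=\liminf\rho_K\ge\tau_n$. ∎

To make use of sparsity, we look for an $N$ such that
$$\varepsilon_{k+N}=O(\varepsilon_k^2).\tag{3.1}$$
This property implies that the $r$-order is at least $2^{1/N}$. The next lemma describes a run for which it fails.

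**Lemma 3.2.** *Suppose that (3.1) is false. Then there is an infinite set $\mathcal K$ of indices such that the sets*
$$Z_l=\{j:s_j^{k+r}=0\text{ for }0\le r<l\},\qquad 0\le l\le N,$$
*do not depend on $k\in\mathcal K$, and the following holds. For $0\le l<N$, put $J_l=Z_l\setminus Z_{l+1}$ and $\mu_l=\max_{j\in J_l}|x^k_j|$. Then, as $k\to\infty$ in $\mathcal K$,*
$$|(Ax^{k+l+1})_i|\le o(1)\max\{|s_j^{k+l}|:j\in J_l,\ (i,j)\in M\}+O(\varepsilon_k^2)\tag{3.2}$$
*for all $i$ and $0\le l<N$, and*
$$\mu_0\gg\mu_1\gg\dots\gg\mu_{N-1}\gg\varepsilon_k^2.\tag{3.3}$$

*Proof.* Choose $\mathcal K$ so that $\varepsilon_{k+N}\gg\varepsilon_k^2$. There are finitely many possibilities for $Z_0,\dots,Z_N$, so we may assume that these sets are fixed.

If $j\notin J_l$ moves at step $k+l$, then $\lambda(j,k+l)\ge k$, and its term in (2.1) is $O(\varepsilon_k^2)$. If $j\in J_l$, then $\varepsilon_{\lambda(j,k+l)}\to0$. This proves (3.2).

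By the definition of $Z_l$,
$$x_j^{k+l}=x_j^k\qquad(j\in Z_l).\tag{3.4}$$
Thus $\mu_l\le\varepsilon_{k+l}$, and $|s_j^{k+l}|\le\mu_l+\varepsilon_{k+l+1}$ for $j\in J_l$. Since $A$ is nonsingular, (3.2) gives
$$\varepsilon_{k+l+1}\le o(1)(\mu_l+\varepsilon_{k+l+1})+O(\varepsilon_k^2).$$
As $\varepsilon_{k+l+1}\ge\varepsilon_{k+N}\gg\varepsilon_k^2$, we conclude that $\mu_l\gg\varepsilon_{k+l+1}$. This yields (3.3). ∎

**Theorem 3.3.** *Every run satisfies (3.1) with $N=\lceil\sqrt{2|M|}\,\rceil+1$. If there is a consistent partition into $p$ groups, then*
$$\log_2R(M)\ge\frac1{\sqrt{2|M|}+2}\ge\frac1{\sqrt{2pn}+2}.$$

*Proof.* Suppose that (3.1) is false, and apply Lemma 3.2. Let $I_l$ be the set of rows $i$ with $(i,j)\in M$ for some $j\in J_l$. By (3.2), $x^{k+l+1}$ is within $O(\varepsilon_k^2)$ of the subspace
$$\{v:(Av)_i=0\text{ for }i\notin I_l\},$$
whose dimension is $|I_l|$. By (3.4), $\max_{j\in J_r}|x_j^{k+l+1}|=\mu_r$ for $l<r<N$. Hence (3.3) and Lemma 2.3 give $|I_l|\ge N-1-l$.

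The sets $J_l$ are disjoint, so
$$|M|\ge\sum_{l=0}^{N-1}|I_l|\ge\frac{N(N-1)}2>|M|,$$
a contradiction. Finally, $|M|\le pn$ because a row meets each group at most once. ∎

## 4. The order for band systems

In this section $w\ge1$ and $|i-j|\le w$ for all $(i,j)\in M$. For an interval $Q\subset\{1,\dots,n\}$ of integers, let
$$Q^\circ=\{i:i-w\in Q,\ i+w\in Q\},\qquad H(Q)=\{v\in R^Q:(Av)_i=0\text{ for }i\in Q^\circ\}.$$
The rows of $A$ indexed by $Q^\circ$ are linearly independent and are supported in $Q$. Therefore
$$\dim H(Q)=\min\{|Q|,2w\}.\tag{4.1}$$

In the next two lemmas we assume that (3.1) is false for some $N$, and we use the notation of Lemma 3.2. For $0\le l\le N$, define
$$\nu_l(Q)=\min_{v\in H(Q)}\ \max_{j\in Z_l\cap Q}|x_j^k-v_j|.$$
This is a fixed seminorm of the restriction of $x^k$ to $Z_l\cap Q$, and it is nonincreasing in $l$.

After shrinking $\mathcal K$, each $\nu_l(Q)$ satisfies either $\nu_l(Q)=O(\varepsilon_k^2)$ or $\nu_l(Q)\gg\varepsilon_k^2$. In the second case we say that $Q$ is *active at $l$*. By (4.1), an active interval has more than $2w$ elements.

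Let $d_l(Q)$ be the dimension of the restriction of $H(Q)$ to $Z_l\cap Q$. It is nonincreasing in $l$ and lies between $0$ and $2w$.

**Lemma 4.1.** *If $Q$ is active at $l+1$ and $d_l(Q)=d_{l+1}(Q)$, then $\nu_l(Q)\gg\nu_{l+1}(Q)$.*

*Proof.* Write $\nu_l=\nu_l(Q)$, and let $v\in H(Q)$ attain $\nu_l$. Put
$$\beta=\max_{i\in Q^\circ}|(Ax^{k+l+1})_i|.$$
Since $H(Q)$ is the kernel of a fixed linear map, some $v'\in H(Q)$ is within $O(\beta)$ of $x^{k+l+1}$ on $Q$. By (3.4), it follows that $\nu_{l+1}=O(\beta)$, and that $v'-v=O(\beta+\nu_l)$ on $Z_{l+1}\cap Q$.

Because $d_l(Q)=d_{l+1}(Q)$, the values of an element of $H(Q)$ on $Z_{l+1}\cap Q$ determine its values on $Z_l\cap Q$ through a fixed linear map. Hence $v'-v=O(\beta+\nu_l)$ on $Z_l\cap Q$ as well. For $j\in J_l\cap Q$, we obtain
$$s_j^{k+l}=(x_j^{k+l+1}-v'_j)+(v'_j-v_j)+(v_j-x_j^k)=O(\beta+\nu_l).$$

Applying (3.2) to the rows in $Q^\circ$ gives $\beta\le o(1)(\beta+\nu_l)+O(\varepsilon_k^2)$. Consequently
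$$\nu_{l+1}\le o(1)\,\nu_l+O(\varepsilon_k^2).$$
The assertion follows from $\nu_{l+1}\gg\varepsilon_k^2$. ∎

**Lemma 4.2.** *If $l\ge0$ and $Q$ is active at $l+6w+1$, then $Q$ contains two disjoint intervals that are active at $l$.*

*Proof.* The interval $Q$ is active at each of $l,\dots,l+6w+1$. The dimension $d_r(Q)$ drops in at most $2w$ of these $6w+1$ transitions, and Lemma 4.1 applies to the others. By monotonicity, there are indices $l\le l_1<\dots<l_{4w+2}$ with
$$\nu_{l_1}(Q)\gg\dots\gg\nu_{l_{4w+2}}(Q)\gg\varepsilon_k^2.\tag{4.2}$$
All these quantities are seminorms of the restriction of $x^k$ to $Z_l\cap Q$.

Let $Q_1$ be the shortest initial segment of $Q$ that is active at $l$. Let $t$ be its last element, and put $Q_2=Q\setminus Q_1$. Suppose that $Q_2$ is empty or not active at $l$. Then, on $Z_l\cap Q$, the vector $x^k$ is within $O(\varepsilon_k^2)$ of the restriction of
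$$H(Q_1\setminus\{t\})\oplus R^{\{t\}}\oplus H(Q_2).$$
This space has dimension at most $4w+1$, which contradicts (4.2) and Lemma 2.3. ∎

**Theorem 4.3.** *Let $n\ge2$ and $w\ge1$, and suppose that $|i-j|\le w$ for all $(i,j)\in M$. Then every run satisfies (3.1) with*
$$N=(6w+1)\lfloor\log_2n\rfloor+2w+1\le10\,w\log_2n.$$

*Proof.* Suppose not. Put $g=\lfloor\log_2n\rfloor$ and $l=(6w+1)g$. The $2w+1$ numbers $\mu_l,\dots,\mu_{N-1}$ are seminorms of the restriction of $x^k$ to $Z_l$. By (3.3), (4.1) and Lemma 2.3, the interval $\{1,\dots,n\}$ must be active at $l$.

Applying Lemma 4.2 in $g$ rounds, we obtain $2^g$ disjoint intervals that are active at $0$. Each has at least three elements, but $3\cdot2^g>n$. ∎

## 5. Worst-case examples

We choose the iterates first and then fit a function to them, as is common in counterexamples for optimization methods (see Powell [10]). The following lemma is a partial converse of Lemma 2.2.

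For any sequence $\{x^k\}$, put $s^k=x^{k+1}-x^k$ and define $\lambda(j,k)$ as before. Let $\hat x_j^k=x_j^{\lambda(j,k)}$ be the value that component $j$ had before its last move, and put
$$\gamma_{ik}=\max\{|x_j^k\hat x_j^k|:(i,j)\in M,\ s_j^k\ne0\}.$$

**Lemma 5.1.** *Let $A$ be a nonsingular matrix with pattern $M$. Let $\{x^k\}$ be a sequence of vectors with nonzero components such that*

*(i) $\|x^k\|\gg\|x^{k+1}\|$, and $x_j^{k+1}/x_j^k\to0$ along the steps at which $j$ moves;*

*(ii) $\|x^k\|=O\big(\max_{j:(i,j)\in M}|x_j^k|\big)$ for every $i$;*

*(iii) $(Ax^{k+1})_i=O(\gamma_{ik}+\|x^k\|^2)$ for every $i$.*

*Then there are functions $g_{ij}:R\to R$, with Lipschitz continuous derivatives and $g_{ij}(0)=g_{ij}'(0)=0$, such that the system*
$$f_i(x)=(Ax)_i+\sum_{j:(i,j)\in M}g_{ij}(x_j),\qquad i=1,\dots,n,\tag{5.1}$$
*has the following property. For every consistent partition and every sufficiently large $k$, Algorithm 2.1 started from $\hat x^k,x^k$ generates $x^{k+1},x^{k+2},\dots$.*

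*Proof.* Every component is nonzero and tends to zero, so it moves infinitely often. For large $k$, a component attaining the maximum in (ii) moves at step $k$. Hence (i) gives
$$\gamma_{ik}\gg\|x^k\|^2.\tag{5.2}$$
Let $j(i,k)$ attain the maximum defining $\gamma_{ik}$.

Fix a large $k_0$ and a bounded array $\alpha=(\alpha_{ik})_{k\ge k_0}$, with supremum norm $\|\alpha\|$. For $(i,j)\in M$, let $t_0,t_1,\dots$ be the successive distinct values of component $j$, beginning with $t_0=\hat x_j^{k_0}$. By taking $k_0$ large, we have $|t_{r+1}|\le|t_r|/4$.

Each pair $(t_r,t_{r+1})$ equals $(\hat x_j^k,x_j^k)$ for exactly one step $k\ge k_0$ at which $j$ moves. Put $\sigma_r=\alpha_{ik}t_r$ if $j=j(i,k)$, and $\sigma_r=0$ otherwise. Define
$$y_r=\sum_{l\ge r}\sigma_l(t_l-t_{l+1}),\qquad g_{ij}(t)=\sum_{r\ge0}y_r\,\psi(t/t_r),$$
where $\psi$ is smooth, is supported in $(\frac12,\frac32)$, and has $\psi(1)=1$.

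The terms of the last sum have disjoint supports, and $|y_r|\le\frac43\|\alpha\|t_r^2$. Thus $g_{ij}(t)=O(t^2)$, $g_{ij}'(t)=O(|t|)$, and $g_{ij}''$ is bounded on $R\setminus\{0\}$. It follows that $g_{ij}'$ is Lipschitz continuous. Also, the divided difference $g_{ij}[t_r,t_{r+1}]$ equals $\sigma_r$.

Along the given sequence, Algorithm 2.1 applied to (5.1) forms the entries $b_{ij}^k=a_{ij}+g_{ij}[\hat x_j^k,x_j^k]$, whatever the consistent partition. Row $i$ of (1.1) is therefore equivalent to
$$\alpha_{ik}=-\frac{(Ax^{k+1})_i+\sum_{l:(i,l)\in M}g_{il}(x_l^k)}{\hat x_j^k\,s_j^k},\qquad j=j(i,k).\tag{5.3}$$
The denominator has modulus at least $\frac34\gamma_{ik}$. By (iii) and (5.2), the right side defines an affine map of the space of bounded arrays into itself. The norm of its linear part is at most
$$2n\sup_{i,\,k\ge k_0}\|x^k\|^2/\gamma_{ik},$$
which is less than one for large $k_0$. Hence (5.3) has a bounded solution. Finally, $B_k\to A$, so $B_k$ is nonsingular for all large $k$. ∎

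Any of the following examples can be enlarged by adding equations $x_j=0$, started with $x_j^0=0\ne x_j^{-1}$. This does not change its order.

**Example 5.2** (full). Let $M$ be the full pattern, $A=I$ and $\delta_k=\exp(-\tau_n^k)$. Put $x_j^k=\delta_l$, where $l$ is the least integer with $l\ge k$ and $l\equiv j\pmod n$. Only the component $j\equiv k$ moves at step $k$, and
$$\gamma_{ik}=\delta_k\delta_{k-n}=\delta_{k+1}=\|x^{k+1}\|.$$
Lemma 5.1 gives a run of $r$-order $\tau_n$. Each step component is zero in exactly $n-1$ consecutive steps, so Li's bound $\tau_{m+1}$ is attained in dimension $m+1$.

**Example 5.3** (three groups). Take the functions $g_{ij}$ of Example 5.2 in dimension $m$. With $\eta_{i,0}=0$, consider the system
$$\eta_{i,j}-\eta_{i,j-1}-g_{ij}(\xi_j)=0,\qquad \xi_i+\eta_{i,m}=0,\qquad1\le i,j\le m,$$
which has $m^2+m$ unknowns. The $\xi_j$, the $\eta_{i,j}$ with $j$ odd, and the $\eta_{i,j}$ with $j$ even form a consistent partition.

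The $\eta$-columns of $B_k$ are exact. Eliminating $\eta^{k+1}$ from (1.1) therefore leaves precisely the iteration of Example 5.2 for $\xi$. Moreover, $\eta^{k+1}=O(\delta_k^2+\delta_k\delta_{k-m})=O(\delta_{k+1})$. The $r$-order is $\tau_m$.

The remaining examples use the levels of cyclic reduction [1]. The *level* $\ell(t)$ of a positive integer $t$ is the exponent of $2$ in $t$.

**Example 5.4** (tridiagonal). Let $n=2^h-1$ and $A=\operatorname{tridiag}(-1,2,-1)$. For $k=qh+l$ with $0\le l<h$, put
$$\delta_k=\exp\big(-(l+2)(h+1)^q\big),\qquad x_t^k=v_z+2(t-z)\delta_k.$$
Here $z$ is a multiple of $2^l$ nearest to $t$, $v_0=v_{n+1}=0$, and $v_z=\delta_{qh+\ell(z)}$ for $1\le z\le n$.

The components of level at most $l$ have moduli between $\delta_k$ and $(n+2)\delta_k$, and they move at step $k$. The others are smaller and do not move. Every row meets an odd column, so (i) and (ii) hold.

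If $l=h-1$, then $\delta_{k+1}=\delta_k^2$, which gives (iii). Let $l<h-1$. A component of level $l$ last moved at step $qh-1$. Hence $\gamma_{ik}\ge\delta_k\delta_{qh-1}=\delta_{k+1}$ in every row that meets such a column. In any other row, $x_t^{k+1}$ is affine in $t\in\{i-1,i,i+1\}$, with zero boundary values, so $(Ax^{k+1})_i=0$.

Thus there is a run of $r$-order $(h+1)^{1/h}$. This is about $1.587$ for $n=7$ and $1.431$ for $n=31$.

To match Theorem 4.3, we need several such structures, used one after another.

**Example 5.5** (band). Let $M$ be the band pattern of half-bandwidth $w\ge1$. Let $h\ge1$, $b=\lceil w/2\rceil$ and $T=bh$.

*The matrix.* Take $L=h(2^h-1)$ sites, divided into consecutive zones $0,\dots,h-1$. Within each zone, give the sites the local numbers $1,\dots,2^h-1$. Let $q(t)$ be the zone of site $t$, and let $\ell(t)$ now denote the level of its local number.

Site $t$ carries the unknowns $\xi_{t,0},\dots,\xi_{t,b-1},\eta_t$, in this order. The rows of $A$ at site $t$ are, in order,
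$$\eta_t-\eta_{t-1},\qquad \xi_{t+1,r}-\xi_{t,r}\quad(0\le r<b),$$
where $\eta_0=\xi_{L+1,r}=0$. This matrix is nonsingular.

The rows and columns of one site are within distance $b\le w$ of each other. Every row $\xi_{t,r}-\xi_{t-1,r}$ is within distance $2b-1\le w$ of every column $\xi_{t,c}$. The row $\eta_t-\eta_{t-1}$ is at distance one from the column $\eta_{t-1}$. In particular, $A$ has pattern $M$.

*The sequence.* The steps are divided into cycles of length $hT$. In cycle $a=0,1,\dots$, let $U=(4^hT)^a$, and number the steps afresh as
$$k=qT+bl+c,\qquad0\le q,l<h,\quad0\le c<b.$$
Put
$$\delta_k=\exp\big(-4^q(T+bl+c)U\big),\qquad\omega_q=\exp(-4^{q+1}TU),$$
and let $\delta_{hT}$ be the $\delta_0$ of the next cycle. Then
$$\delta_{k+1}\le e^{-U}\delta_k,\qquad\delta_{(q+1)T}\le\omega_q\le\delta_k^2,\tag{5.4}$$
and $\delta_{(q+1)T}=\omega_q$ if $q<h-1$.

Define the release time of $\xi_{t,r}$ by $\theta(t,r)=q(t)T+b\ell(t)+r$. Each cycle begins with $\xi_{t,r}=\delta_{\theta(t,r)}$ and $\eta_t=\delta_0$.

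For $k<hT-1$ we define $x^{k+1}$ as follows. Call the sites of level $l$ in zone $q$ *gates*, and let $f$ be the first gate. For a site in zone $q$, let $z$ be the multiple of $2^{l+1}$ nearest to its local number, taking the smaller one in case of a tie. For a site in an earlier zone, let $z=0$.

If $\theta(t,r)>k$, then $\xi_{t,r}$ keeps its initial value. Otherwise put
$$\xi_{t,r}=\begin{cases}\delta_{qT+b\ell(z)+r},&0<z<2^h,\\ \delta_{k+1},&z=0\text{ and }r=0,\\ \omega_q,&\text{in the remaining cases,}\end{cases}$$
where $\ell(z)$ is the level of the integer $z$. Finally, put $\eta_t=\delta_{k+1}$ for $t\ge f$, and $\eta_t=\delta_{hT}$ for $t<f$.

*Condition (ii).* We have $\|x^{k+1}\|=\delta_{k+1}$. This value is attained at every site, by $\eta_t$ if $t\ge f$ and by $\xi_{t,0}$ if $t\le f$. At the start of a cycle the norm is attained by every $\eta_t$.

*Condition (i).* All values in the present and the next cycle are integer powers of $e^{-U}$. It is therefore enough to show that no component increases. This holds for $\eta_t$, since $f$ is nondecreasing within a cycle. A component equal to $\delta_k$ always decreases at step $k$. That covers a $\xi$-component at its release time, and all released components when a new zone is entered.

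Within a zone, the only other changes occur when $l$ has just increased, that is, at $k=qT+bl$ with $l\ge1$. If the old $z$ is a multiple of $2^{l+1}$, then $z$ is unchanged. Otherwise the old value is $\delta_{k+r}$, and each of the three possible new values is smaller.

Before the last step of a cycle, all $\xi$-components are at least $\omega_{h-1}$. After it they are at most $\delta_{hT}\le\omega_{h-1}$. This proves (i). Since $\omega_{h-1}$ is the $e^{-U}$ of the next cycle, it also shows that, from the second cycle on, the previous value of every unreleased $\xi$-component is at least $e^{-U}$.

*Condition (iii).* At the last step of a cycle, $\|x^{k+1}\|\le\delta_k^2$ by (5.4). At any other step, the component $\xi_{t,c}$ of each gate $t$ is released from the value $\delta_k$. Hence
$$\gamma_{ik}\ge\delta_ke^{-U}\ge\delta_{k+1}$$
in the row $\eta_f-\eta_{f-1}$ and in every $\xi$-row that involves a gate.

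The other $\eta$-rows of $Ax^{k+1}$ equal $0$ or $\delta_{hT}\le\delta_k^2$. Any other $\xi$-row involves two neighboring sites that are not gates. If these lie before the first gate, or between consecutive gates, their values agree. If they lie after the last gate, both values are at most $\omega_q\le\delta_k^2$. This proves (iii).

By Lemma 5.1, there is a run in dimension $(b+1)h(2^h-1)$ whose $r$-order is
$$(4^hT)^{1/(hT)}=(4T^{1/h})^{1/T}.\tag{5.5}$$

We can now collect the results.

**Theorem 5.6.** *The worst-case order of Definition 1.2 has the following properties.*

*(a) For the full pattern, $R(M)=\tau_n$.*

*(b) Fix $p\ge3$, and let $R_{n,p}$ be the minimum of $R(M)$ over the $n\times n$ patterns having a consistent partition into at most $p$ groups. There are positive constants $C_2,C_3$, depending at most on $p$, such that for $n\ge2$,*
$$\frac{C_2}{\sqrt n}\le R_{n,p}-1\le\frac{C_3\ln n}{\sqrt n}.$$

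*(c) For the band pattern with $w\ge1$ and $n\ge\max\{w^2,16\}$, the inequalities (1.2) hold.*

*Proof.* Part (a) follows from Theorem 3.1 and Example 5.2. Part (b) follows from Theorem 3.3 and Example 5.3, with $m$ the largest integer such that $m^2+m\le n$.

The left inequality in (1.2) follows from Theorem 4.3. For the right one, take $h=\lfloor\frac14\log_2n\rfloor\ge1$ in Example 5.5, so that $4^h\le\sqrt n<4^{h+1}$. The dimension of the example is at most $2wh2^h\le w4^h\le n$. Moreover,
$$\tfrac1{16}\,w\log_2n\le T\le4^{h+1}h\le16^h.$$
Hence the binary logarithm of (5.5) is at most $6/T\le96/(w\log_2n)$. ∎

## 6. Concluding remarks

For a Lipschitz continuous Jacobian and a nonsingular root, every convergent full-step SFD sequence has $r$-order greater than one, however long its columns stay frozen. The guaranteed order is not determined by $n$ and the number of groups. Tridiagonal systems and the systems of Example 5.3 both need only three function values per iteration. Their worst-case orders are nevertheless $1+\Theta(1/\log n)$ and $1+n^{-1/2+o(1)}$, respectively.

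The slow runs can start arbitrarily close to the root, and they do not depend on the choice or the ordering of the groups. They do require step components that vanish exactly, so they should not be taken as typical. We have not analyzed the threshold for small components that Li recommends in floating-point arithmetic. We also do not know whether analytic maps can be equally slow, or whether the factor $\ln n$ in Theorem 5.6(b) can be removed.
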